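# Limits on TCP Goodput with Cumulative Acknowledgements and Random Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.**

*We determine how much data the best possible sender can deliver to a TCP receiver that does not use selective acknowledgements. The assumptions are as follows. (i) One infinite source sends at most $\beta$ uncoded packets per round trip. (ii) Packets are dropped independently with probability $p<1/3$. (iii) The receiver window $W_R$ is fixed. (iv) Every arrival triggers a cumulative acknowledgement, which is never lost. (v) The sender works in rounds and sees the values and order of the acknowledgements, but not their timing; it is otherwise arbitrary. With $L=\ln\beta/\ln(1/p)$ and $B=\beta/L$, we prove the following. (a) For fixed $p$ and $\beta\to\infty$, the optimal goodput per round is asymptotic to $\min\{W_R,(W_R+B)/2,\lceil 1/p\rceil B\}$. (b) For an unlimited window, $p\to0$ and $L\to\infty$, the least number of extra transmissions per delivered packet is asymptotic to an explicit function of $pL$. This function behaves as $2\sqrt{pL}$ for small $pL$ and as $pL$ for large $pL$. (c) For an unlimited window and every $\beta\ge p^{-3/2}$, that number is within absolute constant factors of $\sqrt{pL}+pL$.*

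***Contents.*** 1. Introduction. 2. Related work. 3. Definitions. 4. Goodput laws and simple senders. 5. Full model of an arbitrary sender. 6. Validation of the laws. 7. Conclusion. 8. References.

# 1. Introduction

The usual formulas for TCP throughput each describe one particular sender. Zaragoza [1] models NewReno under random drops, with a fixed receiver window and a receiver that acknowledges every packet. He leaves non-standard senders and the detailed treatment of a saturated path for future work. He also asks, in connection with lost retransmissions, whether a closer analysis of the returning acknowledgements would pay.

We keep that drop model and that receiver, and optimize over all senders that work in rounds without using acknowledgement timing. The resulting limits come from the acknowledgement mechanism itself, so no choice of congestion control or loss recovery within this class can exceed them.

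For $p<1/3$, our contributions are:

(i) For fixed $p$ and $\beta\to\infty$, we find the optimal goodput up to a factor $1+o(1)$, for every receiver window. With an unlimited window, counting duplicate acknowledgements is asymptotically worth a factor of exactly $\lceil1/p\rceil$ (Theorem 1).

(ii) For an unlimited window, $p\to0$ and $L\to\infty$, we find the optimal overhead up to a factor $1+o(1)$. It follows a square root law when $pL$ is small (Theorem 2).

(iii) For an unlimited window and all $\beta\ge p^{-3/2}$, we find the optimal overhead up to absolute constants. In this range the link efficiency can tend to one if and only if $pL\to0$ (Theorem 3).

(iv) We give a simple sender with an explicit guarantee. For $p=1\%$, $\beta=10^4$ and a large enough window, it delivers more than 7500 packets per round. Retransmitting one packet per round allows at most 100 (section 4.3).

Section 2 reviews earlier work and section 3 defines the model. Section 4 states the theorems and constructs the senders. Section 5 bounds what any sender can do. Section 6 matches the two sides, and section 7 concludes.

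We use the following abbreviations and notations.

> Ack stands for acknowledgement, and SACK for selective acknowledgement.
> $q=1-p$ and $k=\lceil1/p\rceil$.
> $\beta\ge2$, the integer number of packets that fit in one round trip time (RTT).
> $L=\ln\beta/\ln(1/p)$, so that $p^L=1/\beta$; and $B=\beta/L$.
> $[a]^c$, a run of $c$ consecutive copies of packet $a$.

# 2. Related work

Mathis *et al.* [2] obtain the square root law for congestion avoidance. Padhye *et al.* [3] add timeouts and the receiver window, and describe the connection in rounds. Zaragoza [1] separates linear, square root and timeout regimes and gives a detailed model of NewReno. These papers evaluate a given algorithm. Here the algorithm is the unknown, and we count delivered packets rather than sent packets.

Fall and Floyd [4] argue that a sender without SACK must either repair at most one drop per RTT or resend packets that may already have arrived. RFC2018 [5] motivates SACK in the same way. Our theorems give the least possible price of the second option.

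Sending several copies of a packet is classical; see Weldon [6] and Bruneel and Moeneclaey [7]. Ghaderi and Towsley [8] study selective repeat for large windows, with acks that identify each packet. Kim, Médard and Barros [9] model TCP with network coding. Here, the receiver neither identifies out-of-order packets nor decodes.

Our senders borrow three further ideas. Savage's Sting [10] leaves a hole in the sequence space on purpose and counts acks to measure loss rates. Kim and Lee [11] count duplicate acks to detect lost retransmissions. Testing a whole block, and paying for its members only if the test fails, is Dorfman's pooling [12]. We know of no earlier determination of the optimal goodput for senders that can count duplicate acks.

# 3. Definitions

## 3.1 TCP background

Packets have a fixed size and are numbered $1,2,\dots$. The receiver keeps all packets that arrive. It answers each arrival, including a duplicate, with the smallest number it has not yet received. No TCP options are used.

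Let $u_t$ be the smallest number not received at the start of round $t$. The sender knows $u_t$ from the acks. In round $t$ it may send only numbers below $u_t+W_R$. We allow $W_R=\infty$.

## 3.2 Network settings

In each round the sender transmits an ordered list of at most $\beta$ packets, with repetitions allowed. Each transmission is dropped independently with probability $p$. Nothing is reordered and no ack is lost. At the end of the round the sender gets the ordered list of acks.

A *sender* is any rule, possibly randomized, that chooses the next list from $p$, $\beta$, $W_R$ and the past lists of packets and acks. Its *goodput*, in packets per round, is

$$W_{\rm eff}=\limsup_{T\to\infty}\frac{E[u_{T+1}-1]}{T}.$$

Let $W^*$ be the supremum over senders. The optimal *overhead* is $H=\beta/W^*-1$.

NOTE: The absence of timing matters. A sender that could time each ack to within one packet transmission, on a path without jitter, could identify every drop. Section 6.1 shows that coarse timing does not change the goodput law of Theorem 1.

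# 4. Goodput laws and simple senders

## 4.1 The laws and their domains of validity

**Theorem 1.** *Fix $0<p<1/3$. As $\beta\to\infty$, uniformly in $W_R$,*

$$W^*=(1+o(1))\min\Big\{W_R,\ \frac{W_R+B}{2},\ \Big\lceil\frac1p\Big\rceil B\Big\}.\tag{1}$$

*For senders that use only the values $u_t$, and so ignore duplicate acks, the optimum is $(1+o(1))\min\{W_R,B\}$.*

For the second law, let $Q_m(\lambda)=P(\mathrm{Poisson}(\lambda)<m)$ and

$$\varphi(x)=\inf_{m\in\{1,2,\dots\},\ \lambda>0}\ \frac{m(\lambda+x)}{\lambda\,Q_m(\lambda)}-1.\tag{2}$$

**Theorem 2.** *Let $W_R=\infty$. If $p\to0$ and $L\to\infty$, then $H=(1+o(1))\,\varphi(pL)$.*

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, for $W_R=\infty$, $0<p<1/3$ and $\beta\ge p^{-3/2}$,*

$$C_1\big(\sqrt{pL}+pL\big)\le H\le C_2\big(\sqrt{pL}+pL\big).$$

We record the properties of $\varphi$ that are used later. It is an infimum of nonnegative increasing affine functions. Hence it is concave, continuous on $(0,\infty)$, and satisfies $\varphi(tx)\ge t\varphi(x)$ for $0\le t\le1$. Further,

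$$\varphi(x)\ge x,\qquad \varphi(x)\sim x\ \ (x\to\infty),\qquad \varphi(x)\sim2\sqrt x\ \ (x\to0).\tag{3}$$

The first claim follows from $Q_m\le1$ and $\lambda Q_m(\lambda)=\sum_{i\le m}iP(\mathrm{Poisson}(\lambda)=i)\le m$. For the second, take $\lambda=(1-\varepsilon)m$ with $m$ large; the slope $m/(\lambda Q_m(\lambda))$ can then be made arbitrarily close to 1. For the third, the ratio in (2) is at least 2 if $m\ge2$. If $m=1$ it equals $(1+x/\lambda)e^\lambda\ge1+2\sqrt x$, and $\lambda=\sqrt x$ gives $1+2\sqrt x+O(x)$.

## 4.2 Two elementary senders

**One repair per round.** If $p\beta<1$ and $W_R=\infty$, the linear law $W^*=q\beta$ holds. No sender can exceed the mean number of arrivals, $q\beta$. To attain it, send $u_t$ and the $\beta-1$ lowest other numbers never sent. No packet then arrives twice. While it is positive, the number of sent but missing packets is a random walk with drift $p\beta-1<0$. It therefore returns to zero in finite mean time, and at those times every arrival has been acknowledged. The renewal-reward theorem gives the claim.

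This approach does not scale. A fraction $p$ of the packets lose their first copy, so one retransmission per round limits the goodput to $1/p$.

**The blind sender.** Let $c=\lceil L\rceil$. In each round, send $c$ copies of each of the $\min\{W_R,\lfloor\beta/c\rfloor\}$ lowest unacknowledged numbers. They all arrive with probability at least $1-(\beta/c)p^c\ge1-1/c$. Thus

$$W_{\rm eff}\ge(1-1/c)\min\{W_R,\lfloor\beta/c\rfloor\}.\tag{4}$$

## 4.3 Markers

The sender can hold back some low-numbered packets, which we call *markers*, and place them between blocks of higher-numbered *data* packets. Each marker raises the ack value by one. The number of acks with a given value then reveals how many packets of a block arrived.

A *template* is a list of length at most $\beta$, with places for $M$ markers and $D\ge1$ data packets, together with a rule that *confirms* some data packets from the acks. The markers are consecutive numbers never sent before. The data packets have larger numbers. A confirmed packet must have arrived.

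**Lemma 1.** *Suppose each marker has at least $c$ copies and $\delta=Mp^c<1$. Suppose that $Y$ data packets are confirmed on average when the markers start at $u_t$ and the number following them remains unsent. Then $W^*\ge(1-\delta)(M+Y)$ for $W_R=\infty$.*

*Proof.* An epoch starts with every sent packet acknowledged. Reserve the next $RM+1$ numbers and use the later numbers as data. Perform $R$ cycles. In a cycle, apply the template to the next $M$ reserved numbers and the $D$ lowest unconfirmed data numbers. If necessary, resend these markers, $c$ copies each per round, until they are acknowledged. A cycle lasts at most $1/(1-\delta)$ rounds on average.

The data numbers sent so far always form an interval, in which at most $D$ are unconfirmed. After the last cycle, send $u_t$ once per round until all sent packets are acknowledged. This takes at most $(\beta+1)/q$ rounds on average and ends the epoch. By the renewal-reward theorem,

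$$W^*\ge \frac{R(M+Y)}{R/(1-\delta)+(\beta+1)/q}.$$

Let $R\to\infty$. ∎

The simplest template has $M=\lfloor\beta/(c+d)\rfloor$ blocks $D_i$ of $d$ data packets, each sent once:

$$[a]^c,\ D_1,\ [a+1]^c,\ D_2,\ \dots,\ [a+M-1]^c,\ D_M .$$

If the last ack is $a+M$, every marker arrived. The acks equal to $a+i$ are then exactly those triggered by $[a+i-1]^c$ and $D_i$. Confirm $D_i$ if, in addition, there are $c+d$ of them. This happens with probability at least $(1-\delta)q^{c+d}$. Hence, for $\delta<1$ and $W_R=\infty$,

$$W^*\ge(1-\delta)^2M\,(1+dq^{c+d}).\tag{5}$$

For $p=0.01$, $\beta=10^4$, $c=3$ and $d=13$, the right side exceeds 7500.

## 4.4 Grouped markers

In the simple template, dropped copies of a marker are confused with dropped data. To obtain sharp constants we move most marker copies away from the data. A *group* uses the markers $a,\dots,a+g+1$ and has the form

$$[a]^h,D_1,[a+1]^h,\dots,D_g,[a+g]^h,\quad [a+g+1]^c,[a+g]^c,\dots,[a]^c .$$

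Each block $D_i$ now holds $d$ data packets with $m$ copies each. The length of a group is

$$\Lambda=(g+1)h+gdm+(g+2)c\le(g+2)(h+dm+c).$$

The template consists of $G$ successive groups, so $M=G(g+2)$. Confirm $D_i$ if

(a) some ack equals $a+g+1$ and some ack exceeds it, and

(b) more than $h+dm-m$ acks equal $a+i$.

This rule is sound. By (a), packet $a+g+1$ arrived in its run, and all lower numbers arrived before it. Therefore $a,\dots,a+g$ arrived in their runs of length $h$, and all numbers below $a$ arrived before the group began. The acks equal to $a+i$ are thus exactly those triggered by $[a+i-1]^h$ and $D_i$. By (b), fewer than $m$ of these transmissions were dropped, so every packet of $D_i$ arrived.

Condition (a) holds if all numbers below $a$ arrive before the group, packet $a+g+1$ arrives, and none of the $g+1$ short runs is lost entirely. In the setting of Lemma 1, a block is therefore confirmed with probability at least

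$$P(\mathrm{Bin}(h+dm,p)<m)-(g+1)p^h-\delta.\tag{6}$$

# 5. Full model of an arbitrary sender

A general sender may spread the copies of a packet over many rounds, act on probabilities rather than certainties, and reinterpret old counts in the light of new acks. We handle all of this through an observer who knows at least as much as the sender, but whose knowledge has a simple form. Throughout this section $p<1/3$, and the sender and a horizon $T$ are fixed.

## 5.1 Exact model

The observer keeps a *record*, which initially holds the sender's random seed. A transmission is *hidden* until the observer *exposes* it, that is, records whether it was dropped.

The hidden transmissions of past rounds are partitioned into *cells*. For each cell, the record gives its current number $\ell$ of hidden transmissions, the number $j$ of drops among them, and the number $m_y$ of them that carry packet $y$. The cell *certifies* $y$ if $m_y>j$. A certified packet has arrived.

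Once the list of round $t$ is chosen, the observer scans $y=u_t,u_t+1,\dots$ as follows.

(i) If some cell certifies $y$, the packet is *skipped*.

(ii) Otherwise $y$ is *examined*. Its hidden copies are exposed, oldest first, until one is found to have arrived. If that copy belongs to round $t$, we call it a *cut*.

(iii) If no copy of $y$ arrived, the scan stops.

The cuts then divide the remaining hidden transmissions of round $t$, in sending order, into new cells. There is one more new cell than there are cuts, and some cells may be empty. The observer records $j$ for each of them.

We use three facts.

*The record determines the acks.* The scan stops exactly at $u_{t+1}$. The cuts are the first arrivals of those packets in $[u_t,u_{t+1})$ that were missing at the start of the round. The ack value can change only at a cut, and its value after each cut is known. The new cells give the number of arrivals between cuts. Thus the record also determines the sender's next list.

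*The conditional law is a product.* Given the record at any stage, the drops in each cell form a uniformly random $j$-subset. The hidden transmissions not yet in cells are independent with drop probability $p$. All these components are independent. This follows by induction, since each step reveals either one outcome or sums over disjoint sets, chosen as a function of the record.

*Cells can be generated from stacks.* Attach to each new cell a fresh sequence $\xi_1,\xi_2,\dots$ of independent Bernoulli($p$) variables, with partial sums $S_\ell$. Let $j=S_\ell$ whenever the cell has size $\ell$, and let the next exposure in it be a drop exactly when $\xi_\ell=1$. The initial count is binomial and each exposure is a drop with conditional probability $j/\ell$, so the record has the correct law. The creation of a cell is independent of its own sequence.

Let $n$, $v$ and $s$ be the expected numbers, averaged over rounds $1,\dots,T$, of cuts, of examinations that find an arrival from an earlier round, and of skipped packets. Each acknowledged packet is counted exactly once, so

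$$N:=\frac{E[u_{T+1}-1]}{T}=n+v+s.\tag{7}$$

On average $n+1$ cells are created per round. We also write $w=\beta-N$.

## 5.2 Calculation of the cost of $n$ and $v$

Fix $0<\varepsilon\le1/8$. Put $L'=(1-\varepsilon)L$ and $\rho=2L\beta^{-\varepsilon}$. Let $A$ be the mean number of transmissions per round that carry a packet having a cut in that same round.

**Lemma 2.** *We have $A\ge L'(n-\beta^{1-\varepsilon})$ and $n\le w+1/p$. Moreover, there is an absolute constant $K\ge1$ such that, for $L\ge K/\varepsilon$,*

$$(1-2\varepsilon)L\,(n+v/2)+s\le(1+\rho)\beta.\tag{8}$$

*Proof.* Consider the moments at which an examination has found all copies from earlier rounds dropped, including the case where there are none. If the packet has $c$ copies in the current round, the scan now stops with probability $p^c$. The scan stops once per round, so the sum of these probabilities over a round has mean 1.

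On average, therefore, at most $p^{-L'}=\beta^{1-\varepsilon}$ cuts per round have $c<L'$. This gives the bound on $A$. Likewise, at most $1/p$ cuts have $c=1$. Every other cut accounts for an extra transmission, so $n\le w+1/p$.

Now consider the start of an examination of $y$. No cell certifies $y$, so $m_y\le j$ in every cell. The probability that this examination stops the scan is

$$\pi=p^{c}\prod_{\text{cells}}\frac{(j)_{m_y}}{(\ell)_{m_y}},$$

where $(x)_m=x(x-1)\cdots(x-m+1)$. As before, at most $\beta^{1-\varepsilon}$ examinations per round have $\pi>p^{L'}$, on average. For $1\le m\le j$ we have $(j)_m\ge(j!)^{m/j}\ge(j/e)^m$, and so

$$\frac{(\ell)_m}{(j)_m}\le\Big(\frac{e\ell}{j}\Big)^m.$$

Call a cell *atypical* while $1\le j<ep^2\ell$. A copy of $y$ in an atypical cell contributes at most $\ln(e\ell)\le\ell$ to this bound on $\ln(1/\pi)$. Any other copy contributes at most $2\ln(1/p)$.

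We sum over the examinations counted in $v$, which concern distinct packets. For a given cell, let $\ell_*$ be the largest $\ell$ with $1\le S_\ell<ep^2\ell$, or 0 if there is none. The cell has at most $\ell_*$ hidden transmissions when it first becomes atypical. Its total contribution while atypical is thus at most $\ell_*^2$.

The event $1\le S_\ell<ep^2\ell$ requires both $p\ell>\sqrt{\ell/e}$ and $S_\ell<(e/3)p\ell$. The Chernoff bound gives

$$E\ell_*^2\le\sum_{\ell\ge1}\ell^2\exp\Big(-\tfrac12(1-e/3)^2\sqrt{\ell/e}\Big)=:K<\infty.$$

Let $A'$ be the mean number of transmissions per round that carry the packets counted in $v$. Since $\ln(1/p)>1$, we have shown

$$L'(v-\beta^{1-\varepsilon})\le2A'+K(n+1).$$

The three classes in (7) are disjoint, and each skipped packet was sent at least once. Hence $A+A'+s\le\beta$. Substituting the bounds on $A$ and $A'$, and using $K\le\varepsilon L$, gives (8). ∎

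## 5.3 Calculation of a bound on $s$

For a cell created in round $t$, call the packets $y\ge u_{t+1}$ *live*. Let $Z$ be the number of live packets that the cell currently certifies, and let $V=\max(1,Z)$. Write $V_0$ for the value of $V$ at creation.

**Lemma 3.** $\displaystyle s\le v+\frac1T\,E\sum_{\text{cells}}V_0.$

*Proof.* Copies of a certified packet are never exposed, and $j$ never increases. Hence a certificate is never lost, and the number of skipped packets is at most the sum of the final values of $V$.

Consider an exposure of a copy of $y$ in a cell with state $(\ell,j)$. We have $1\le m_y\le j$, because this held when the examination began and an exposed drop lowers both numbers by one.

If the exposed copy arrived, $V$ does not change. If it was dropped, which has probability $j/\ell$, every packet certified afterwards has at least $j$ copies in the cell. The new $V$ is then at most $\ell/j$. Since the old $V$ is at least 1, the expected increase is at most

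$$\frac j\ell\Big(\frac\ell j-1\Big)=1-\frac j\ell.$$

This is the probability that the exposure finds an arrival. The expected number of arrivals exposed in cells is $vT$, so summing over exposures proves the lemma. ∎

## 5.4 Calculation of the value of a new cell

Just before its count is recorded, a new cell has known $\ell$ and $m_y$. Its count $J$ has the law $\mathrm{Bin}(\ell,p)$. The expectations in the next two lemmas are conditional on the record at that moment. The first lemma is the source of the integer $k=\lceil1/p\rceil\ge4$.

**Lemma 4.** $EV_0\le k-1$.

*Proof.* We may assume $\ell\ge1$. Let $m_1\ge m_2\ge\cdots$ be the multiplicities of the live packets, padded with zeros. Put $\mu=p\ell$, $f(i)=P(J=i)$ and $F(m)=P(J<m)$. Then $EV_0=1+\sum_{i\ge2}F(m_i)$, and we must bound the sum by $k-2$.

We first show that, for any $p\le1/2$ and integers $0\le a\le b$,

$$a+b\le2\mu\ \Longrightarrow\ F(a)+F(b)\le1.\tag{9}$$

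Let $r(i)=f(i)/f(i-1)\ge(\ell/i-1)p/q$. If $i,i'\ge1$ and $i+i'=a+b$, then

$$r(i)r(i')\ge\frac{p^2}{q^2}\Big(1+\frac{\ell(\ell-i-i')}{ii'}\Big)\ge\frac{p^2}{q^2}\Big(1+\frac{\ell(\ell-2\mu)}{\mu^2}\Big)=1.$$

Pairing factors gives $f(b+t)/f(a-1-t)=\prod_{i=a-t}^{b+t}r(i)\ge1$ for $0\le t<a$. Summing over $t$ yields $P(J\ge b)\ge P(J<a)$, which is (9).

*Case $m_1\ge\mu$.* Since $r(i)\ge1$ for $i\le\mu$, the function $F$ is convex on $\{0,\dots,\lceil\mu\rceil\}$. While two multiplicities lie strictly between 0 and $\mu$, move one unit from the smaller to the larger. This does not decrease the sum, and $m_1$ remains the largest. The process ends because $\sum m_i^2$ increases.

At the end, all positive multiplicities except possibly one are at least $\mu\ge\ell/k$. At most $k$ of them are therefore positive. After sorting, $m_{k-1}+m_k\le2\ell/k\le2\mu$. By (9), the sum is at most $(k-3)+1=k-2$.

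*Case $m_1<\mu$.* Let $1\le m<\mu$. Each term of

$$pF(m)=\sum_{i<m}\binom\ell ip^{i+1}(1-p)^{\ell-i}$$

decreases in $p$ for $p\ge m/\ell$. At $p=m/\ell$, (9) gives $F(m)\le1/2$. Hence $F(m)\le m/(2p\ell)$ at the actual $p$. The sum is at most $1/(2p)\le k/2\le k-2$. ∎

**Lemma 5.** *If the live packets have $\ell'$ copies in the cell in total, then*

$$EV_0\le1+\frac{\ell'+L'}{q\,(1+\varphi(pL'))}.$$

*Proof.* Assume $\ell'\ge1$ and put $\lambda=p\ell'$. We use the known bound (see [13])

$$P(\mathrm{Bin}(\ell',p)=i)\le q^{-1}P(\mathrm{Poisson}(\lambda)=i).$$

To check it for $i\le\ell'$, let $\psi(t)=\ln((1-t/\ell')/q)$. The logarithm of the ratio of the two probabilities is $\sum_{t=0}^{i-1}\psi(t)+\ell'(p+\ln q)$. The function $\psi$ decreases and vanishes at $\lambda$. The sum is thus at most $\psi(0)+\int_0^\lambda\psi=-\ln q-\ell'(p+\ln q)$, as required.

Now $J$ is at least the number of drops among the $\ell'$ live copies. By (2), a live packet with $m$ copies is certified with probability at most

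$$\frac{Q_m(\lambda)}q\le\frac{m(\lambda+pL')}{q\lambda\,(1+\varphi(pL'))}.$$

Sum over the live packets and use $V_0\le1+Z$. ∎

## 5.5 Calculation of the cost of locating drops

The last lemma covers moderate values of $L$, where (8) is not available.

**Lemma 6.** *If $\beta\ge p^{-3/2}$, then $w\ge\beta\sqrt p/400$.*

*Proof.* Flag a packet when the sender chooses the list that contains its second transmission. After round $T$, also flag every packet that is sent, unacknowledged and not yet flagged. The number of flags plus the number of acknowledged packets is at most $\beta T$. There are thus at most $wT$ flags on average.

Every packet whose first copy was dropped gets flagged. The expected number of such packets is $p$ times the expected number of first copies, hence at least $pNT$.

Put $\theta=100\sqrt p$. We classify these packets by the state of the first copy at the time of flagging.

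(i) The copy has been exposed as a drop. It was the only copy so far, so the packet is the current $u_t$. This occurs at most $T$ times.

(ii) The copy is in the list just chosen, or in a cell with $j\le\theta\ell$. For a flag of this kind, the conditional probability of a drop is at most $\theta$. The expected contribution is at most $\theta wT$.

(iii) The copy is in a cell with $j>\theta\ell$. One cell contributes at most $j_*=\max\{S_\ell:S_\ell>\theta\ell\}$ such drops, where an empty maximum is 0. For $i\ge1$,

$$P(j_*=i)\le P(S_{\lfloor i/\theta\rfloor}\ge i)\le(ep/\theta)^i.$$

As $ep/\theta\le1/2$, it follows that $Ej_*\le4ep/\theta\le11p/\theta$.

Altogether $pN\le1+\theta w+11(n+1)p/\theta$. Insert $n\le w+1/p$, divide by $p\beta$, and use $\beta\ge p^{-3/2}$. This gives

$$1-\frac w\beta\le\sqrt p+0.11(1+p)+\frac{101}{\sqrt p}\frac w\beta\le0.73+\frac{101}{\sqrt p}\frac w\beta,$$

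and the claim follows. ∎

# 6. Validation of the laws

## 6.1 Proof of Theorem 1

*Upper bounds.* Lemmas 3 and 4 give $s\le v+(k-1)(n+1)$. Since $k\ge4$, (7) and (8) give

$$N\le kn+2v+k\le k(n+v/2)+k\le\frac{1+\rho}{1-2\varepsilon}\,kB+k.\tag{10}$$

For finite $W_R$, clearly $N\le W_R$. Further, a packet numbered $u_t+W_R$ or higher cannot be sent before round $t+1$. If it is acknowledged in that round, it has a cut there. Thus $u_{t+2}-u_t$ is at most $W_R$ plus the number of cuts in round $t+1$. Summing over $t$ and using (8),

$$2N\le\Big(1+\frac1T\Big)W_R+n\le\Big(1+\frac1T\Big)W_R+\frac{1+\rho}{1-2\varepsilon}B.$$

Let $T\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$. As $\rho\to0$, this proves the upper bound in (1).

For a sender that uses only the values $u_t$, the observer need not record any counts, and examines every packet. The hidden transmissions stay independent. An examined packet with $c$ hidden copies stops the scan with probability $p^c$. The first argument of Lemma 2 then gives $L'(N-\beta^{1-\varepsilon})\le\beta$. Together with $N\le W_R$ and (4), this proves the last statement of the theorem.

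*Lower bound.* Use the groups of section 4.4 with

$$c=\lceil L\rceil,\quad m=\lceil L^{1/2}\rceil,\quad g=h=\lceil L^{1/4}\rceil,\quad d=k-1,\quad G=\lfloor(1-\varepsilon)\beta/\Lambda\rfloor.$$

Then $\Lambda\sim(g+2)L$, so $M\sim(1-\varepsilon)B$ and $Ggd\sim(k-1)M$. If $W_R\le M+1$, the blind sender already attains $(1-o(1))W_R$. Otherwise put

$$D=\min\{Ggd,\lfloor(W_R-M)/2\rfloor\}.$$

Divide the sequence numbers into segments, each with $M$ markers followed by $D$ data packets.

Cycle $i$ begins with one round. In it, the sender first transmits $c$ copies of each unconfirmed data packet of segment $i-1$. It then transmits the $G$ groups for segment $i$, filling any spare data places with repeated data from that segment.

The round *succeeds* if all its markers are acknowledged and at most $\varepsilon\beta/c$ data packets of segment $i$ remain unconfirmed. The cycle then ends. Otherwise the sender uses blind rounds, without going beyond segment $i$, until that whole segment is acknowledged. Its data then count as confirmed, and the cycle ends.

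Every list has length at most $\beta$. The outstanding numbers span at most $M+2D\le W_R$, so the window is respected.

With probability at least $1-1/c$, every run of $c$ copies in the first round of a cycle has an arrival. In that event, a block is unconfirmed only if it and its preceding run suffer at least $m$ drops, or a short run of its group is lost entirely. These two possibilities have total probability at most

$$P(\mathrm{Bin}(h+dm,p)\ge m)+(g+1)p^h=o(1),$$

because $dp<1$ and $h=o(m)$. There are $O(B)$ data places. By Markov's inequality, the round succeeds with probability $1-o(1)$.

After a failure, the blind rounds last $O(k)$ on average, since $M+2D=O(kB)$. A cycle thus has conditional mean length $1+o(1)$, uniformly in the past and in $W_R$. By Wald's argument, the expected number of cycles begun in $T$ rounds is at least $(1-o(1))T$. When cycle $i$ begins, the first $i-2$ segments are acknowledged. Hence

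$$W_{\rm eff}\ge(1-o(1))(M+D)=(1-o(1))\min\{kM,(W_R+M)/2\}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

NOTE: Suppose the sender also learns the number of arrivals before each of $\tau$ fixed positions in every round. The observer then splits the cells at these positions, and the mean number of new cells becomes $n+1+\tau$. The same proof gives (1) whenever $\tau=o(B)$.

## 6.2 Proof of Theorem 2

It suffices to treat sequences along which $pL\to x\in[0,\infty]$.

*Upper bound on $H$.* Use the groups of section 4.4 with $h=2$, $g=\lceil1/p\rceil$, $c=\lceil L\rceil+1$, $G=\lfloor\beta/\Lambda\rfloor$ and $dm=O(1/p)$. Then $\delta\le p$ and $\Lambda/\beta=O(Lp^{L-2})=O(p)$. Lemma 1 and (6) give

$$\frac{W^*}\beta\ge(1-O(p))\,\frac{d\,[P(\mathrm{Bin}(dm,p)<m)-O(p)]}{dm+L+4}.$$

If $x=0$, take $m=1$ and $d=\lceil\sqrt{L/p}\,\rceil$. As $q^d\ge1-pd$, we get $H\le(2+o(1))\sqrt{pL}$. By (3), this is $(1+o(1))\varphi(pL)$.

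If $x>0$, fix $m$ and $\lambda$ and take $d=\lceil\lambda/(mp)\rceil$. The Poisson limit gives

$$1+H\le(1+o(1))\frac{m(\lambda+pL)}{\lambda Q_m(\lambda)}.$$

For finite $x$, optimize over $m$ and $\lambda$ and use the continuity of $\varphi$. For $x=\infty$, choose the slope $m/(\lambda Q_m(\lambda))$ arbitrarily close to 1 and use (3). In both cases $H\le(1+o(1))\varphi(pL)$.

*Lower bound on $H$.* Write $\Phi=1+\varphi(pL')$. The transmissions counted in $A$ are not live. By Lemma 2, the mean sum of $\ell'+L'$ over the cells created in a round is at most

$$\beta-A+L'(n+1)\le(1+\rho)\beta.$$

Lemmas 3 and 5 therefore give

$$N\le2(n+v)+1+\frac{(1+\rho)\beta}{q\Phi}.$$

Subtracting (7) from (8), with $\varepsilon\le1/8$ and $L\ge8$, gives $n+v\le4(w+\rho\beta)/L$. With $\eta=N/\beta$, we obtain

$$\eta\le\frac{8(1-\eta)}L+4\rho+\frac1{q\Phi}.\tag{11}$$

This holds for every sender and every $T$, hence also for $\eta=W^*/\beta$. Note that $\rho=2Lp^{\varepsilon L}=o(p/L)$.

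If $x>0$, then $\Phi=O(1+pL)=o(L)$, and (11) gives $1/\eta\ge(1-o(1))\Phi$. Here $\Phi-1\ge pL'$ is bounded away from zero.

If $x=0$, then $\Phi-1\sim2\sqrt{pL'}$ is much larger than $p$. Now (11) gives $H\ge1-\eta\ge(1-o(1))(\Phi-1)$.

In both cases

$$H\ge(1-o(1))\varphi(pL')\ge(1-\varepsilon-o(1))\varphi(pL).$$

Let $\varepsilon\to0$. ∎

## 6.3 Proof of Theorem 3

Suppose the theorem is false. Then $H/(\sqrt{pL}+pL)$ tends to 0 or to $\infty$ along some admissible sequence. Pass to a subsequence on which $p\to p_0\in[0,1/3]$ and $L\to L_0\in[3/2,\infty]$. Each of the four cases gives a contradiction.

(i) If $p_0=0$ and $L_0=\infty$, Theorem 2 and (3) show that $H$ is of order $\sqrt{pL}+pL$.

(ii) If $p_0=0$ and $L_0<\infty$, Lemma 6 gives $H\ge\sqrt p/400$. In (5), take $c=\lceil L\rceil+1$ and $d=\lceil p^{-1/2}\rceil$. Then $\delta\le p$ and $(c+d)/\beta=O(p)$, so $H=O(\sqrt p)$.

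(iii) If $p_0>0$ and $L_0=\infty$, (4) and (10) show that $H$ is of order $L$.

(iv) If $p_0>0$ and $L_0<\infty$, then $\beta$ is bounded. Since $q\le W^*\le q\beta$, the overhead is of order 1. ∎

# 7. Conclusion

We have determined the limits of cumulative acknowledgements under random drops, for senders that work in rounds and do not use ack timing. With an unlimited window, $p<1/3$ and $\beta\ge p^{-3/2}$, the quantity $pL$ governs the optimal overhead. When $pL$ is small, markers recover most of the link without any change to the receiver. When it is large, no such sender can use more than a fraction of order $1/(pL)$. For fixed $p$, the asymptotic constant is the integer $\lceil1/p\rceil$: each marker costs about $L$ transmissions and can certify $\lceil1/p\rceil-1$ other packets.

The senders constructed here ignore congestion control and serve only to show that the limits are attained. The constant $K$ in Lemma 2 is large, so Theorems 1 and 2 give no useful error estimate at ordinary values of $\beta$. Bound (5) and Lemma 6 are explicit.

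Three cases remain open: the sharp upper bound on goodput for $p\ge1/3$, the overhead for $1/p\le\beta<p^{-3/2}$, and finite windows when $p\to0$.
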